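# Optimal convergence rates and choice of cone angle for wandering quarter sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wandering quarter sampling follows a chain of objects, each the nearest in a forward cone at its predecessor. For a Poisson process, a chain that advances a distance $w$ yields the intensity with error of order $w^{-1/2}$. We determine how much of this accuracy survives without a parametric model. The process is assumed stationary and finitely dependent, with intensity bounded away from zero and bounded product densities up to order three; it need not be isotropic. The sampling direction is fixed, and cone semi-angles are bounded away from $\pi/2$. We find the exact order of the minimax error for one chain, as a joint function of $w$ and the semi-angle. No angle that stays fixed as $w$ grows permits uniformly consistent estimation. The best single angle is of order $w^{-2/11}(\log w)^{-20/11}$, and gives error of order $(w^{-1}\log w)^{4/11}$. If the angle may change from step to step, the optimal rate is $w^{-2/5}$.

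*Keywords:* cluster process; hazard estimation; intensity estimation; lower bound; minimax rate; sampling design; sparse grid; wandering quarter sampling

## 1. Introduction

The wandering quarter method of Catana (1963) extracts many distance measurements from one random starting point. The surveyor fixes a direction and moves repeatedly to the nearest object in a cone pointing that way. Hall, Melville and Welsh (2001) allowed the cone a general semi-angle $\theta$, and developed inference for the intensity $\lambda$ of a Poisson process from a chain that stops after advancing a distance $w$. Their estimators have error of order $w^{-1/2}$. For other processes they proposed removing bias by simulation from a model whose remaining parameters are supplied by earlier data.

In this paper we ask how far bias correction can be taken when no such model is available. The semi-angle then acts as a smoothing parameter. A narrow cone is little affected by the local arrangement of objects, but finds few of them. We resolve this trade-off, up to constant factors, for finitely dependent processes with bounded product densities. With the best single angle the minimax error is of order $(w^{-1}\log w)^{4/11}$. Changing the angle between steps reduces it to $w^{-2/5}$, and no rule for choosing semi-angles bounded away from $\pi/2$ does better. By comparison, a complete count in a strip of unit width has error $O(w^{-1/2})$ over the same class. Our estimators rely on the bearings of the steps, which are uninformative for Poisson chains with a fixed number of independent steps.

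Robustness of distance methods has usually been assessed against particular alternatives or by simulation; see Diggle (1975), Byth (1982) and White *et al.* (2008). The closest nonparametric work is that of Patil, Burnham and Kovner (1979), who recovered $\lambda$ from the density at zero of the area searched around each of many random points. We too extrapolate to a vanishing search region, but with a single starting point. Mastrilli (2025) gave minimax rates for second-order characteristics of a fully mapped pattern. Chains in a Poisson process have been studied as 'navigations' by Bonichon and Marckert (2011) and by Ghosh, Jahnel and Jhawar (2024); the latter point out that the steps are independent for $\theta\le\pi/4$ but not for wider cones. We know of no earlier result on optimal choice of the angle.

We treat one chain, and suppose that the region has no side boundaries. Section 2 gives the model and the estimator for a single angle, and Section 3 the scheme with varying angles. Section 4 states the bounds. Proofs are in the Appendix.

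## 2. Methodology

### 2.1. Model and notation

Fix $M>1$ and $\theta_0\in(0,\pi/2)$. Let $\mathcal P$ be the class of simple, stationary point processes $\Phi$ in the plane such that:

1. the restrictions of $\Phi$ to any two sets more than unit distance apart are independent;
2. the intensity satisfies $M^{-1}\le\lambda\le M$, and the product densities $\rho_2$ and $\rho_3$ (the densities of the second and third factorial moment measures) exist and are at most $M$.

Write $\rho_2(d)$ for the value at two points with difference $d$, and put $\gamma=\rho_2-\lambda^2$. Then $\gamma(d)=0$ for $|d|>1$.

The sampling direction is the first coordinate axis, and $x_1$ is called the *level* of $x=(x_1,x_2)$. Put
$$\mathcal C=\{x:|\arg x|<\theta\},\qquad S(u)=\{x\in\mathcal C:|x|<u\}.$$
The chain starts at $P_0=0$, and $P_i$ is the point of $\Phi$ in $P_{i-1}+\mathcal C$ nearest to $P_{i-1}$. The data are those $P_i$ whose level is at most $w$. Define
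$$\tau=\tan\theta,\quad h=\tau^{1/2},\quad l(x)=\tau x_1+x_2,\quad r(x)=\tau x_1-x_2 .$$
Thus $l$ and $r$ are the lateral distances to the two edges of the cone, $\mathcal C=\{l>0,r>0\}$, and $dl\,dr=2\tau\,dx$. When $\theta$ is small a typical step has length of order $1/h$, and ends where the cone has width of order $h$.

Call a step *long* if it is made with semi-angle $\theta$ and its length exceeds a threshold $u_0$. Its *record* is the triple $(\xi,\varphi,\zeta)$, where $\xi$ is the step vector and $\varphi$ is the semi-angle used for the following step. The vector $\zeta$ is that following step if its length is at most 1, and is zero otherwise.

We use the first $n=\lfloor c_0wh\rfloor$ records, where $c_0$ is a small constant depending on $M$. Let $\hat G(u)$ be the larger of $\frac12$ and the proportion of these records with $|\xi_i|>u$. Final estimators are truncated to $[0,M]$, and are set to zero if fewer than $n$ records are available.

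### 2.2. Estimator for a single angle

Here $\varphi=\theta$ and $u_0=k+6$, where $k$ is an absolute constant given in Section A.5.

The hazard of finding the next object at $x$ differs from $\lambda$, because any neighbour of that object lying behind it in the cone would have been found first. We shall see that the hazard is a function of $l(x)$ plus a function of $r(x)$, up to an error that is essentially of order $l(x)r(x)$. It can therefore be extrapolated towards $l=r=0$ from steps for which only the product $lr$ is small. For this we use the sparse-grid combination of Smolyak (1963), within a kernel hazard estimator of the type studied by Ramlau-Hansen (1983).

Put
$$A=\{h/(w\log w)\}^{1/3},\qquad \delta=\max\{w^{-1/3},(\tau^2/w)^{1/5}\}. \tag{2.1}$$
Let $s_j=2^{-j}c_0h$, $t_0=\min(s_0,\delta)$, and $t_j=A/s_j$ for $j\ge1$. Let $J$ be the largest $j\ge0$ with $s_j\ge\max(A^{1/2},2u_0\tau)$, or zero if there is none. Writing $K_{t,s}$ for the uniform probability density on $\{x:t<l(x)<2t,\ s<r(x)<2s\}$, define
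$$K=\sum_{j=0}^J(K_{t_j,s_j}+K_{s_j,t_j})-\sum_{j=0}^{J-1}(K_{t_{j+1},s_j}+K_{s_j,t_{j+1}})-K_{s_J,s_J}.$$
The sums telescope, so that for any bounded functions $f_1,f_2$,
$$\int K\{f_1(l)+f_2(r)\}\,dx=\int K_{t_0,t_0}\{f_1(l)+f_2(r)\}\,dx. \tag{2.2}$$

Part of the remaining bias comes from pairs of objects whose difference lies in $\mathcal C$, and this part can be estimated from the $\zeta_i$. Let $\psi(u)$ be the proportion of $v\in(t_0,2t_0)$ for which $0<u<v$. Put $\omega(d)=\psi\{l(d)\}+\psi\{r(d)\}-1$ on $S(1)$, and $\omega=0$ elsewhere. Let $\mathcal A=S(u_0+1)\setminus S(u_0)$, with area $\alpha$, and let $\tilde\lambda=\min\{M,(n\alpha)^{-1}\sum_i I(\xi_i\in\mathcal A)\}$. Our estimator is
$$\hat\lambda=\frac1n\sum_{i=1}^n\frac{K(\xi_i)}{\hat G(|\xi_i|)}+\frac1{n\alpha}\sum_{i=1}^nI(\xi_i\in\mathcal A)\,\omega(\zeta_i)-\tilde\lambda^2\int\omega. \tag{2.3}$$

## 3. Bias correction by varying the angle

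A chain with a single angle never visits both members of a pair whose difference lies outside $\pm\mathcal C$. Occasional use of a wider cone reveals most of the pairs that matter.

Reducing $\theta_0$ if necessary, suppose $\theta_0\le\pi/4$. Choose $\theta$ so that $h=w^{-1/5}$, and take $u_0=h^{-4/5}$. For those $j\ge0$ such that $\arctan(2^{j+1}h)\le\theta_0$, let $p_j$ be probabilities proportional to $2^{-j}$, and put
$$D_j=\{d:2^{-j-1}<d_1\le2^{-j},\ |d_2|<h,\ |d|\le1\}.$$
After the $i$th long step, draw $j(i)$ from $(p_j)$ and make one step with semi-angle $\arctan(2^{j(i)+1}h)$. The corresponding cone contains $D_{j(i)}$. All other steps use $\theta$.

For this scheme let $\mathcal A=S(2c_0/h)\setminus S(c_0/h)$, with area $\alpha$. For $d\in\bigcup D_j$ let $\omega(d)$ be the proportion of $x\in\mathcal A$ such that $x-d\in S(|x|)$, and put $\omega=0$ elsewhere. With $W_i=I(\xi_i\in\mathcal A)/\{\alpha\hat G(|\xi_i|)\}$ and $\tilde\lambda=n^{-1}\sum W_i$, define
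$$\hat\lambda=\tilde\lambda+\frac1n\sum_{i=1}^nW_i\,\frac{\omega(\zeta_i)\,I(\zeta_i\in D_{j(i)})}{p_{j(i)}}-\tilde\lambda^2\int\omega. \tag{3.1}$$

## 4. Theoretical properties

Let $\mathcal R(\theta,w)=\inf\sup_{\mathcal P}E|\hat\lambda-\lambda|$, the infimum being over all estimators based on the chain with semi-angle $\theta$. Define
$$\epsilon_1=(w^2\theta)^{-1/4},\quad \epsilon_2=\min\{w^{-1/3},(w^2\theta)^{-1/5}\},\quad \epsilon_3=\Big(\frac{\theta^{1/2}\log^2w}{w}\Big)^{1/3},\quad \epsilon_4=\theta^2.$$
Throughout, $c$, $C$ and the constants implied by $O$ and $\asymp$ depend only on $M$ and $\theta_0$, and $w$ exceeds a threshold that depends only on these.

**Theorem 4.1.** *For all $0<\theta\le\theta_0$,*
$$\mathcal R(\theta,w)\ge c\min(1,\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4), \tag{4.1}$$
$$\mathcal R(\theta,w)\le C\min(1,\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4). \tag{4.2}$$

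The term $\epsilon_1$ is the Poisson sampling error. The terms $\epsilon_2$ and $\epsilon_3$ come from clusters of two and three objects, respectively. The term $\epsilon_4$ comes from objects that are completely screened by their neighbours. It does not decrease with $w$, and so no fixed angle, Catana's included, allows uniformly consistent estimation over $\mathcal P$.

The first two terms are non-increasing in $\theta$ and the last two are increasing. Equating $\epsilon_2$ and $\epsilon_3$, and noting that $\epsilon_1$ and $\epsilon_4$ are then of smaller order, we obtain the optimal design.

**Corollary 4.2.** *We have*
$$\inf_{0<\theta\le\theta_0}\mathcal R(\theta,w)\asymp(w^{-1}\log w)^{4/11},$$
*and this order is attained if and only if $\theta$ is of order $w^{-2/11}(\log w)^{-20/11}$.*

Now let $\mathcal R_{\rm ad}(w)$ be the minimax risk when the infimum extends also over all rules that choose the semi-angle of each step from $(0,\theta_0]$, using earlier steps and external randomization.

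**Theorem 4.3.** *We have*
$$\mathcal R_{\rm ad}(w)\ge cw^{-2/5}. \tag{4.3}$$
*The scheme and estimator of Section 3 satisfy*
$$\sup_{\mathcal P}E|\hat\lambda-\lambda|\le Cw^{-2/5}. \tag{4.4}$$

The proof of (4.3) uses only a Poisson process and a Poisson cluster process whose clusters have at most two points. Thus the rate $w^{-1/2}$ is lost even within that family, if the distribution of displacements within clusters is unknown.

Our least favourable processes are aligned with the sampling direction. The theorems do not give the rate for isotropic processes, for a randomized direction, or for half-plane cones. Nor have we tried to make the constants suitable for practical use.

## Appendix: Proofs

### A.1. Preliminaries

Let $\theta_1$ be a sufficiently small constant. Since $\tau\asymp\theta$, it follows from (2.1) that
$$\epsilon_1\asymp(wh)^{-1/2},\qquad\epsilon_2\asymp\min(\delta,\delta^2/\tau)=(w\delta)^{-1/2},\qquad\epsilon_3\asymp A\log w. \tag{A.1}$$

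Call a non-zero vector *forward* if its argument lies in $(-\pi/4,\pi/4)$. A sum of forward vectors is forward, and is longer than each summand. When all semi-angles are at most $\pi/4$, this has the following consequences for any forward $f$.

* **(F1)** The point $P_i+f$ lies in none of the sectors searched in the first $i$ steps.
* **(F2)** If $x-f$ lies in the cone at $P_i$, then it is nearer to $P_i$ than $x$ is.

For the lower bounds we use Le Cam's two-point inequality (Tsybakov 2009, Chapter 2): if two intensities differ by $\epsilon$, and the laws of the data are within total variation distance $\frac12$, then the minimax risk is at least $\epsilon/4$. By Pinsker's inequality it suffices that the Kullback–Leibler divergence be at most $\frac12$. In each construction $c_1$ is a small constant, chosen last, on which $C$ does not depend.

### A.2. Divergence between cluster models

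Let each cone be swept in order of increasing distance from its apex $P$, until an object is found or the radius reaches $\{w-\text{level}(P)\}/\cos\theta_0$. The search ends in the latter case, or when the object found has level greater than $w$. The search determines the data, and the radii of its sectors sum to at most $w/\cos\theta_0$. Let $\mathcal E$ be the whole swept region and $\mathcal E_x$ the part swept before $x$. Write $b(f)=I(x-f\in\mathcal E_x)$.

Our models are stationary Poisson cluster processes with total intensity $1+O(c_1)\le2$. Singletons have intensity at least 1, and clusters have diameter at most 1. If the second- and third-order product densities within clusters are $O(c_1)$, then such a process belongs to $\mathcal P$ for small $c_1$.

In each cluster, at most one ordered pair $(z,z+d)$ will have $d$ in a cone available to the surveyor. We then call $z$ *marked*, and tell the surveyor $d$ when $z$ is found. This can only increase the divergence.

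Call the first point found in a cluster a *discovery*. Given the search so far, the undiscovered clusters form the original Poisson process of clusters, restricted to those that miss the swept region. Discovered clusters affect the later search only through the marks, because all later cones lie in the widest available cone at the point of discovery. In each of our pairs of models, marked discoveries have the same hazard and mark distribution. Let $H_0,H_1\in[1,2]$ be the hazards, per unit area, of unmarked discoveries. The likelihood formula for marked point processes (Jacod 1975) gives the divergence as
$$\mathrm{KL}=E_0\int_{\mathcal E}\Big(H_0\log\frac{H_0}{H_1}-H_0+H_1\Big)dx\le E_0\int_{\mathcal E}(H_1-H_0)^2dx. \tag{A.2}$$

Suppose all semi-angles are at most $\theta$. After a discovery at $P$, there is conditional probability at least $e^{-1/2}$ that $P+S(\frac12\theta^{-1/2})$ meets no undiscovered cluster. The level then increases by at least $c\theta^{-1/2}$ before the next discovery. Hence the mean number of discoveries is at most $C(1+w\theta^{1/2})$. Each discovery accounts for at most two steps, and $H_0\ge1$, so
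$$E_0(\text{number of sectors})+E_0|\mathcal E|\le C(1+w\theta^{1/2}). \tag{A.3}$$

### A.3. Derivation of (4.1)

It suffices to treat the four terms separately.

*The term $\epsilon_1$.* Compare Poisson processes with intensities $1$ and $1+c_1\min(1,\epsilon_1)$. By (A.2) and (A.3), $\mathrm{KL}\le Cc_1^2$.

*The term $\epsilon_4$.* For a small constant $c_2$ let
$$D=\{d:c_2<|d|<2c_2,\ \theta<\arg d<(1+c_2)\theta\},$$
and let $D'$ be its reflection in the axis. Suppose $v\in\mathcal C$, $|v|\ge\frac12$, $\arg v\ge0$ and $d\in D$. Then $r(d)<0$ and
$$l(d)\le6c_2\tau<\tfrac12\tau\cos\theta_0\le l(v),$$
so $v-d\in\mathcal C$. Also $2v\cdot d\ge|d|\cos\{(1+c_2)\theta_0\}>|d|^2$, so $|v-d|<|v|$. The same holds for $\arg v\le0$ and $d\in D'$.

Let $\Phi$ and $\Pi$ be independent Poisson processes with intensities 1 and $c_1$. Add to $\Phi$ each $x\in\Pi$ for which $\Phi$ meets both $x-D$ and $x-D'$ but misses $x-S(\frac12)$. The rule has radius $\frac12$ and the result is a subset of $\Phi\cup\Pi$, so the new process is in $\mathcal P$. Its intensity exceeds 1 by
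$$c_1(1-e^{-|D|})^2e^{-\theta/4}\ge cc_1\theta^2.$$

If an added point $x$ lies in the cone at $y\in\Phi$, then $|x-y|\ge\frac12$, and by the above that cone contains a nearer point of $\Phi$. The same is true for $y=0$ unless $x\in S(\frac12)$. The two chains therefore coincide unless $\Pi$ meets $S(\frac12)$, an event of probability less than $\frac12$.

This proves (4.1) when $\theta>\theta_1$, so we now suppose $\theta\le\theta_1$.

*The term $\epsilon_2$.* Put $a=\min(1,\delta/\tau)$ and $\epsilon=c_1a\delta$. Let $d$ be uniform on $(a/4,a/2)\times(\delta,2\delta)$. Then $d$ is forward, $r(d)<0$ and $l(d)<3\delta$. Model 0 is Poisson with intensity $1+\epsilon$. Model 1 has singletons at rate 1 and pairs $\{z,z+d\}$ at rate $\epsilon$, so its intensity is $1+2\epsilon$. There are no marks.

The point $x+d$ is further than $x$ from the present apex and from every earlier one, so $b(-d)=0$. Hence $H_1-H_0=\epsilon E\{1-b(d)\}$, the expectation being over $d$. By (F2) this vanishes when $l(x-P)>3\delta$, where $P$ is the apex. The rest of $\mathcal E$ has area at most $C\delta w$. So $\mathrm{KL}\le C\epsilon^2\delta w=Cc_1^2$, by (A.1).

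*The term $\epsilon_3$.* We may suppose $w^{-1/5}\le\theta\le w^{-1/6}$, since otherwise $\epsilon_3\le C(\epsilon_2+\epsilon_4)$. Then
$$cw^{-11/30}/\log w\le A\le Cw^{-13/36}.$$
Let $\mathcal S$ be the set of powers of 2 in $[w^{-1/7},w^{-1/9}]$, and put $\epsilon=c_1A\,\#\mathcal S\asymp c_1\epsilon_3$. Choose $s$ uniformly from $\mathcal S$ and put $t=A/s$. Uniformly in $s$ we have $t\le Aw^{1/7}=o(\tau)$ and $\tau=o(s)$.

Given $s$, define vectors $d,d',e$ by taking the following five quantities independent and uniform:
$$l(d)=l(e)\in(t,2t),\quad r(d')\in(s,2s),\quad d_1\in(\tfrac12,\tfrac34),\quad d_1'\in(\tfrac18,\tfrac14),\quad e_1\in\Big(\frac t{8\tau},\frac t{4\tau}\Big).$$
All of $d$, $d'$, $d-d'$ and $e$ are forward, and only $d$ lies in $\mathcal C$. Moreover,
$$r(e)<0,\qquad l(d')<0,\qquad r(d)<r(d'). \tag{A.4}$$
Each model has singletons at rate 1, and two further types of cluster, each at rate $\epsilon$:

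* Model 0 has $\{z-d,z-d'\}$ and $\{z-d,z\}$;
* Model 1 has $\{z-e,z\}$ and $\{z-d,z-d',z\}$.

The intensities are $1+4\epsilon$ and $1+5\epsilon$.

Each $s$ contributes rate $c_1A$. Given $s$, the pair $(d,d')$ is uniform on a set of volume $A/32$, and these sets are disjoint for different $s$. So the third-order density within clusters is $O(c_1)$. The second-order density is at most $Cc_1\sum_{s\in\mathcal S}(s+A/s+\tau s^2/A)=o(1)$. Both models are therefore in $\mathcal P$.

The other members of a marked point's cluster are forward of it, and so are unswept when it is reached. Marked discoveries thus have hazard $\epsilon$, and mark distribution that of $d$, in both models. Listing the unmarked points of each type of cluster, we find that
$$H_0=1+\epsilon E[1+\{1-b(d-d')\}+\{1-b(d)\}],$$
$$H_1=1+\epsilon E[1+\{1-b(e)\}+\{1-b(d-d')\}+\{1-b(d)\}\{1-b(d')\}].$$
Hence $H_1-H_0=\epsilon E(\Delta)$, where
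$$\Delta=1-b(e)-b(d')\{1-b(d)\}.$$
Let $P$ be the current apex, and put $v=x-P$.

Suppose first that $v_1>1$. For $f\in\{e,d,d'\}$ the vector $v-f$ is forward, so (F1) and (F2) give $b(f)=I\{l(v)>l(f),\,r(v)>r(f)\}$. By (A.4) and the equality $l(d)=l(e)$, we have $b(d)b(d')=b(e)b(d')$. Therefore
$$0\le\Delta=\{1-b(e)\}\{1-b(d')\}\le I\{l(v)\le2t,\ r(v)\le2s\}.$$
The contribution of such $x$ to the last integral in (A.2), from one sector, is at most
$$\frac{(c_1A)^2}{2\tau}\sum_{s,s'\in\mathcal S}4A\,\frac{\min(s,s')}{\max(s,s')}\le\frac{Cc_1^2A^3\log w}{\tau}.$$

The part of a sector with $v_1\le1$ and $l(v)\le2Aw^{1/7}$ contributes at most $C\epsilon^2Aw^{1/7}$.

There remains the part with $v_1\le1$ and $l(v)>2Aw^{1/7}$, whose area is at most $\tau$. There $b(e)=1$, and $x-d'$ is outside the current cone. Call $P$ *central* if $P=P_0$, or if both $l$ and $r$ of the step leading to $P$ exceed $3\tau$. We claim that $\Delta=0$ when $P$ is central.

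This is clear if $b(d')=0$. Otherwise $x-d'$ lies in an earlier sector, so by (F1) $v-d'$ is not forward, and $v_1-d_1'\le|v_2-d_2'|=o(1)$. Then $f=d-v$ satisfies $\frac15<f_1<\frac34$ and $|f_2|\le2\tau$. Thus $f$ is forward, with $l(f),r(f)<3\tau$. By centrality and (F2), the point $x-d=P-f$ lies in the previous sector. So $b(d)=1$, which proves the claim.

A non-central apex is either a discovery in a region of total area $O(\tau w)$, or the partner of a marked point. The mean number of non-central apexes is therefore $O(\tau w+\epsilon wh)=O(\tau w)$. Adding the three contributions and using (A.3), we obtain
$$\mathrm{KL}\le Cc_1^2\Big(\frac{wA^3\log w}{h}+w^{8/7}hA^3\log^2w+\tau^2wA^2\log^2w\Big).$$
The first term in parentheses equals 1. The second equals $\tau w^{1/7}\log w=o(1)$, and the third is $O(w^{-1/18}\log^2w)$. This completes the proof of (4.1).

### A.4. Derivation of (4.3)

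Put $\sigma=w^{-1/5}$ and $\epsilon=c_1\sigma^2$. Let $d$ be uniform on $\{\sigma<|d|<2\sigma,\ \theta_0<\arg d<\pi/2\}$. Compare the Poisson process of intensity $1+\epsilon$ with the process having singletons at rate 1 and pairs $\{z,z+d\}$ at rate $\epsilon$. There are no marks. The rule for choosing angles is common to the two models, so (A.2) applies, with
$$H_1-H_0=\epsilon E\{1-b(d)-b(-d)\}.$$

Suppose the newly swept point $x$ is more than $2\sigma$ from the edges of the current cone and from the boundaries of all earlier sectors. Then both points $x\pm d$ lie in the current cone, and neither lies in an earlier sector. Exactly one of them is nearer than $x$ to the apex $P$, unless $|(x-P)\cdot d|\le\frac12|d|^2$. The latter condition defines a strip of width at most $2\sigma$.

For each $d$, then, $b(d)+b(-d)=1$ outside a set to which a sector of radius $u$ contributes area at most $C(\sigma u+\sigma^2)$. By Jensen's inequality, and (A.3) with $\theta=\theta_0$, we have $\mathrm{KL}\le C\epsilon^2\sigma w=Cc_1^2$. This proves (4.3).

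### A.5. Reduction to independent records

In this section the scheme is that of Section 2.2 or Section 3, with $\theta\le\theta_1$, $n\ge1$ and $w\le\tau^{-6}$. Put $m=100$, $q=2m$, $\kappa=(m+2)q$ and $k=2\kappa$.

The *reference law* is the law of the record of a step from the origin with semi-angle $\theta$, conditional on that step being long. Let $G(u)$ be the probability, under this law, that $|\xi|>u$.

Write $E^x$ for reduced Palm expectation at $x$, and put $B_x=\{y\in S(|x|):y_1>x_1-k\}$. For a function $g$, with values in $[0,1]$, of $x$ and of the configuration at levels greater than $x_1$, define
$$\eta_g(x)=\lambda E^x[g\,I\{\Phi(B_x)=0\}]\big/P\{\Phi(B_x)=0\}.$$
Write $\eta$ for $\eta_g$ when $g\equiv1$.

Say that a point process law $Q$ is *fresh beyond level $t$* if, for every $u\ge t$, the configurations at levels $\le u$ and at levels $>u+1$ are independent under $Q$, and the latter has the same law as for $\Phi$.

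**Lemma A.1.** *Let $Q$ be fresh beyond level $u_0-k-3$, let $\xi$ be the step from the origin with semi-angle $\theta$, and put $G_Q(u)=Q(|\xi|>u)$. On $\{x\in\mathcal C:u_0<|x|\le\tau^{-3/4}\}$, the measure $E_Q(g;\xi\in dx)$ has density*
$$\eta_g(x)G_Q(|x|)+O(\tau^{25}), \tag{A.5}$$
*uniformly in $g$ and $Q$. The law of the record under $Q$, restricted to $\{|\xi|>u_0\}$, is within $O(\tau^{24})$ in total variation of $G_Q(u_0)$ times the reference law.*

*Proof.* Cut $B_x$ at the levels $x_1-2,x_1-4,\ldots$ into $\kappa$ blocks, numbered backwards from $x$. Each has area $O(\beta)$, where $\beta=\tau^{1/4}$. Let $I_j$ indicate that block $j$ is empty, put $\bar I_j=1-I_j$, and let $W$ indicate that $S(|x|)\setminus B_x$ is empty. Put $a_j=E_Q(WI_j\cdots I_\kappa)$, so that $a_1=G_Q(|x|)$. Repeated substitution of $1-\bar I$ for $I$ gives
$$I_j\cdots I_\kappa=\sum_{i=0}^{q-1}(-1)^i\bar I_j\cdots\bar I_{j+i-1}\,I_{j+i+1}\cdots I_\kappa+\bar I_j\cdots\bar I_{j+q-1}\,I_{j+q}\cdots I_\kappa. \tag{A.6}$$

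Block $j+i$ is absent from the $i$th summand. Hence, after multiplication by $W$, the expectation of that summand factorizes. The last term has expectation $O(\beta^m)$, because alternate blocks are independent. Therefore
$$a_j=a_{j+1}+\sum_{i=1}^{q-1}\pi_{ji}\,a_{j+i+1}+O(\beta^m), \tag{A.7}$$
where $\pi_{ji}=O(\beta)$ does not depend on $Q$ or $W$.

We claim that for $0\le\nu\le m$ and $j\le\kappa-\nu q$ we have $a_j=c_{j\nu}a_1+O(\beta^\nu)$, with bounded coefficients that do not depend on $Q$ or $W$. This is trivial for $\nu=0$. To pass from $\nu$ to $\nu+1$, sum (A.7) over indices less than $j$, and apply the claim for $\nu$ to the terms multiplied by $\pi$.

The required density is $\lambda E_Q^x(gWI_1\cdots I_\kappa)$. Use (A.6) with $j=1$. Neither $g$ nor the Palm conditioning affects levels below $x_1-2$, so the summands again factorize, and blocks $2,4,\ldots,q$ control the remainder. The density is thus a bounded linear combination of $a_2,\ldots,a_{q+1}$, plus $O(\beta^m)$. By the claim it equals $c_ga_1+O(\beta^m)$, with $c_g$ not depending on $Q$ or $W$.

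The same calculation applies to $\Phi$ itself with $W\equiv1$. In that case $a_1\ge\frac12$, and so $c_g=\eta_g(x)+O(\beta^m)$. This proves (A.5).

Next put $F(u)=G_Q(u)-G_Q(u_0)G(u)$, so that $F(u_0)=0$. Applying (A.5) to $Q$ and to $\Phi$ gives $F'=-\bar\eta F+e$, where $\bar\eta\ge0$ is the integral of $\eta$ along the arc of radius $u$. Since $S(\tau^{-3/4})$ has area at most $\tau^{-1/2}$, we have $|F|\le\int|e|=O(\tau^{49/2})$. Inserting this in (A.5) and integrating again gives the total variation bound on $\{|\xi|\le\tau^{-3/4}\}$.

Finally, a set of area $a\le M^{-2}$ meets $\Phi$ with probability at least $\lambda a-\frac12Ma^2\ge ca$. By considering separated subrectangles we see that, for $u$ larger than a constant,
$$P\{\Phi\text{ misses }[0,u]\times[0,v]\}\le\exp\{-cu\min(1,v)\}. \tag{A.8}$$
Applied in the far half of the sector, this shows that $\{|\xi|>\tau^{-3/4}\}$ has probability $O(\tau^{24})$ under both laws. $\square$

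**Lemma A.2.** *The chain can be coupled with independent records from the reference law so that, with probability $1-O(n^{-1})$, the data contain $n$ records and these equal the first $n$ independent records.*

*Proof.* All apexes with level at most $w$ lie in the triangle $\{|x_2|\le x_1\le w\}$. Their mean number is therefore $O(w^2)$. With probability $1-O(w^{-1})$, the following statements hold for all of them.

* (a) Steps with semi-angle $\theta$ have length at most $\tau^{-3/4}$.
* (b) Steps with a wider semi-angle have length at most $h^{-3/4}$.
* (c) No run of consecutive steps with semi-angle $\theta$, none of them long, advances further than $m'u_0$, where $m'$ is a large constant.

To see this, use rectangles with a corner on a grid of mesh $\tau$, so that there are $O(w^2\tau^{-2})$ relevant rectangles of each shape. Failure of (a) or (b) leaves empty a rectangle of dimensions $c\tau^{-3/4}\times c\tau^{1/4}$ or $ch^{-3/4}\times ch^{1/4}$, and (A.8) applies. Failure of (c) puts a point in each of $m'/3$ separated subrectangles, of length $u_0$, of a rectangle of width $O(\tau u_0)$. For a given rectangle this has probability at most $(C\tau u_0^2)^{m'/3}$, and $\tau u_0^2\le C\tau^{1/5}$. Since $w\le\tau^{-6}$, the union bound suffices.

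Define
$$T_i=1+\Big\lceil\max_{j\le i}\{\text{level}(P_{j-1})+|P_j-P_{j-1}|\}\Big\rceil.$$
This is an integer-valued stopping time for the filtration that reveals $\Phi$ by level, augmented by the randomization used so far. The first $i$ steps, and the records of the long ones among them, are known at $T_i$. By finite dependence, the conditional law of $\Phi$ at $T_i$ is fresh beyond level $T_i$.

If the first $i$ steps obey (a) and (b), then $T_i-\text{level}(P_i)$ is at most 3 in the scheme of Section 2.2, and at most $2+h^{-3/4}$ in that of Section 3. In both cases it is at most $u_0-k-3$, so Lemma A.1 applies at $P_i$. It also applies at $P_0$.

Whenever the next step from such a $P_i$ is long, couple its record maximally to one with the reference law, conditionally on the past and on the step being long. Once (a) or (b) fails, or the level exceeds $w$, draw further records independently. Each coupled record has the reference law given its predecessors, so the coupled records are independent. At each apex the chance that a long step occurs and is mismatched is $O(\tau^{24})$. The chance of any mismatch is thus $O(w^2\tau^{24})=O(w^{-1})$.

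Suppose that (a)–(c) hold and there is no mismatch. If the chain passes level $w-1$ on or before its $n$th long step, then
$$w-1\le\sum_{i\le n}|\xi_i|+Cn/h.$$
By (A.8), $E|\xi_i|^2\le C/h^2$. For small $c_0$, Chebyshev's inequality bounds the probability of this event by $C/n$. Otherwise $n$ complete records are observed. $\square$

Since the estimators are truncated, we may now treat the records as independent, at a cost of $O(n^{-1})$ in risk.

For small $c_0$ we have $G(u)\ge1-M\theta u^2\ge\frac12$ at all radii used by the estimators. On that range $E\sup|\hat G-G|^2\le C/n$. By the Cauchy–Schwarz inequality, for any function $Y$ of the record that vanishes outside that range,
$$E\Big|\frac1n\sum_{i=1}^n\frac{Y_i}{\hat G(|\xi_i|)}-E\frac{Y}{G(|\xi|)}\Big|\le C(n^{-1}EY^2)^{1/2}. \tag{A.9}$$

### A.6. Derivation of (4.2)

The bound is trivial if $\theta>\theta_1$ or $n=0$. If $w>\tau^{-6}$, discard the chain beyond level $\tau^{-6}$; when $w=\tau^{-6}$ each $\epsilon_j$ is $O(\theta^2)$. So we may work under the conditions of Section A.5, with the estimator (2.3).

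*Approximate additivity of the hazard.* Among the points $d\in-\Phi$ with $0<d_1<k$, let $L$, $R$ and $N$ count those with $0<l(d)<l$, with $0<r(d)<r$, and with $d\in\mathcal C$, respectively. Put $f(j)=\max(1-j,0)$ for all integers $j$. For $0\le l,r\le2s_0$ define
$$U(l,r)=\lambda E^0f(L+R-N),\qquad V(l,r)=Ef(L+R-N),\qquad\eta^\circ=U/V.$$
Both $U$ and $V$ are bounded and Lipschitz, and $V\ge\frac12$.

On the support of $K$ we have $l+r\ge2u_0\tau$, so $|x|>u_0$. Each $d$ under consideration has $0<l(d)+r(d)<2k\tau$, and so satisfies at least one of $l(d)<l$ and $r(d)<r$. It follows that $L+R-N$ counts the $d$ that satisfy both, that is, those with $x-d\in\mathcal C$. The corresponding set of points $x-d$ differs from $B_x$ only between the arc of radius $|x|$ and the line at level $x_1$. That region has area $O\{\tau(l+r)^2\}$. Hence
$$\eta(x)=\eta^\circ(l,r)+O\{\tau(l+r)^2\}. \tag{A.10}$$

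Now consider
$$f(L+R-N)-f(L-N)-f(R-N)+f(-N).$$
Its modulus is at most $\min(L,R)$. It vanishes if $L+R-N\le1$, because $f$ is linear on $(-\infty,1]$. In particular it vanishes if $L=R=1$ and both count the same point, for that point is then in $\mathcal C$. In all cases, therefore, its modulus is at most the number of ordered pairs of *distinct* points, the first counted by $L$ and the second by $R$. The two regions have areas $kl$ and $kr$, and $\rho_2,\rho_3\le M$. So the mixed differences of $U$ and $V$ are $O(lr)$. By the Lipschitz property the same is true of their ratio:
$$\eta^\circ(l,r)=\eta^\circ(l,0)+\eta^\circ(0,r)-\eta^\circ(0,0)+O(lr). \tag{A.11}$$

Also $f(j)=1-j+\max(j-1,0)$. At $j=L+R-N$, the last term is at most the number of pairs of points in the union of the two regions. Consequently
$$\eta^\circ(l,r)=\lambda-\int_{d_1>0}\big[I\{0<l(d)<l\}+I\{0<r(d)<r\}-I(d\in\mathcal C)\big]\gamma(d)\,dd+O\{(l+r+\tau)^2\}. \tag{A.12}$$

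*Bias.* Average (A.12) over $l,r\in(t_0,2t_0)$. The part of the integral over $\mathcal C$ becomes $\int\omega\gamma$. Outside $\mathcal C$ the integrand is supported on
$$\{0<d_1\le1,\ r(d)<0<l(d)<2t_0\}$$
and its reflection, each of area at most $\min(2t_0,t_0^2/\tau)$. By (2.2), (A.10) and (A.11),
$$\int K\eta=\lambda-\int\omega\gamma+O\{\min(t_0,t_0^2/\tau)+t_0s_0+JA+s_J^2+\tau^2\}.$$
Here $J\le C\log w$, $s_J^2\le C(A+\tau^2)$ and $t_0s_0\le\min(t_0,\,t_0^2/\tau+\tau^2)$. By (A.1) the remainder is $O(\epsilon_2+\epsilon_3+\epsilon_4)$. By (A.5),
$$E\{K(\xi)/G(|\xi|)\}=\int K\eta+O(\tau^2).$$

*Stochastic error.* The density of $\xi$ is bounded, and each point lies in at most five of the boxes that define $K$. Since $\int K_{t,s}^2=2\tau/(ts)$,
$$n^{-1}EK(\xi)^2\le\frac{Ch}{w}\Big(\frac JA+\frac1{t_0s_0}\Big)\le C\Big(\frac{h\log w}{wA}+\frac1{w\delta}+\frac1{wh}\Big)\le C(\epsilon_3^2+\epsilon_2^2+\epsilon_1^2).$$
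By (A.9), the first term of (2.3) estimates $\lambda-\int\omega\gamma$ with the required accuracy.

*The correction terms.* Let $x\in\mathcal A$ and $d\in S(1)$. The sectors $S(|x|)$ and $x+S(|d|)$ have area $O(\tau)$, and by (F1) the point $x+d$ is not in the first. So $\xi$ has density $\lambda+O(\tau)$ at $x$, and $(\xi,\zeta)$ has density $\rho_2(d)+O(\tau)$ at $(x,d)$. Also $\alpha\asymp\tau$ and $\int|\omega|\le\tau$.

The second term of (2.3) therefore has mean $\int\omega\rho_2+O(\tau^2)$ and variance $O(n^{-1})$, while
$$E|\tilde\lambda^2-\lambda^2|\int|\omega|\le C\tau\{\tau+(n\tau)^{-1/2}\}.$$
Together the last two terms of (2.3) estimate $\int\omega\gamma$ with mean absolute error $O(\epsilon_1+\epsilon_4)$. This proves (4.2).

### A.7. Derivation of (4.4)

Now $h=w^{-1/5}$, $n^{-1/2}\asymp h^2$ and $\alpha\asymp1$. For $x\in\mathcal A$ the set $B_x$ has area $O(h)$. Bonferroni's inequalities, applied to the numerator and denominator of $\eta$, give
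$$\eta(x)=\lambda-\int I\{x-d\in S(|x|)\}\,\gamma(d)\,dd+O(h^2).$$
Any $d$ that contributes has $|d|\le1$, $|d_2|<h$ and $d_1>-h$. Those outside $\bigcup D_j$ also have $d_1\le Ch$, and so occupy area $O(h^2)$. By (A.5) and (A.9),
$$E\Big|\tilde\lambda-\lambda+\int\omega\gamma\Big|\le Ch^2. \tag{A.13}$$
Since $\int\omega=O(h)$, it follows that $E|\tilde\lambda^2-\lambda^2|\int\omega=O(h^2)$.

Condition on the index $j$, and let $x\in\mathcal A$ and $d\in D_j$. The event $(\xi,\zeta)=(x,d)$ requires points at $x$ and $x+d$, and two empty sectors. The part of $S(|x|)$ at levels below $x_1-2$ is independent of the two points. The rest of $S(|x|)$ has area $O(h)$, and the second sector has area $O(2^jh\cdot4^{-j})=O(h)$. Using $\rho_3\le M$, we conclude that $(\xi,\zeta)$ has density $G(|x|)\rho_2(d)+O(h)$ at $(x,d)$.

Take $Y=I(\xi\in\mathcal A)\,\omega(\zeta)I(\zeta\in D_j)/(\alpha p_j)$. Then
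$$E\{Y/G(|\xi|)\}=\int\omega\rho_2+O(h^2),\qquad EY^2\le C\sum_j|D_j|/p_j\le Ch\log w\le C.$$
By (A.9), the last two terms of (3.1) estimate $\int\omega\gamma$ with mean absolute error $O(h^2)$. With (A.13), this proves (4.4).
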